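# Nonsingularity without strict complementarity in a semismooth Newton method for SOCCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semismooth Newton method of Pan and Chen for the second-order cone complementarity problem (SOCCP), which uses a class of complementarity functions $\phi_\tau$, $0<\tau<4$. Their nonsingularity and superlinear convergence theorems are shown to hold without strict complementarity, once the degenerate blocks are included in their Schur complement. Both follow from a weaker explicit condition that is independent of $\tau$ and involves only the values and Jacobians of the data at the solution. When these Jacobians form a Cartesian $P_0$ pair, the condition is implied by strong regularity, can hold without it, and is best possible: if it fails, some problem with the same first-order data has a singular matrix in its B-subdifferential. For arbitrary data, we characterize when the blockwise generalized Jacobians are nonsingular under all rescalings by cone automorphisms. For the standard SOCCP with the uniform Cartesian $P$-property, the method converges superlinearly from every starting point.

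**Key words.** Second-order cone, complementarity, B-subdifferential, strong regularity, Cartesian $P$-property, Newton's method.

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^l=\{(g_0,\bar g)\in\mathbb R\times\mathbb R^{l-1}: g_0\ge\|\bar g\|\}$. The SOCCP asks for $\zeta$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
We call it *standard* if $G(\zeta)=\zeta$. It includes the nonlinear complementarity problem (NCP) and the Karush-Kuhn-Tucker (KKT) conditions of convex second-order cone programs.

Pan and Chen [15] carried the NCP functions of Kanzow and Kleinmichel [11] over to $\mathcal K^l$ by means of the Jordan product:
$$\phi_\tau(x,y)=\big[(x-y)^2+\tau\,x\circ y\big]^{1/2}-(x+y),\qquad 0<\tau<4 .$$
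The value $\tau=2$ gives the Fischer-Burmeister (FB) function. Problem (1) becomes the equation $\Phi_\tau(\zeta):=(\phi_\tau(F_i(\zeta),G_i(\zeta)))_{i=1}^m=0$, with merit function $\Psi_\tau=\frac12\|\Phi_\tau\|^2$.

Theorem 4.1 of [15] states that all matrices in $\partial_B\Phi_\tau(\zeta^*)$ are nonsingular at a solution $\zeta^*$ under three assumptions: $\nabla G(\zeta^*)$ is invertible, a certain Schur complement exists and has the Cartesian $P$-property, and strict complementarity holds, that is, $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}\mathcal K$. Superlinear convergence follows in their Theorem 6.1. They leave open whether the third assumption is needed.

Several related results avoid strict complementarity. For NCPs, strong regularity suffices [6, 11]. For second-order cones, the natural residual is treated in [10, 16], and smoothing methods under a uniform nonsingularity property in [3]. The closest work is that of Pan, Bi and Chen [14], which follows the semidefinite case [1]. At a local minimizer of a nonlinear second-order cone program satisfying Robinson's constraint qualification, they prove that Clarke's Jacobian of the FB system is nonsingular if and only if the KKT point is strongly regular. This concerns $\tau=2$ and KKT systems. Fast convergence without strong regularity has been obtained by changing the iteration, for example in [5] for mixed complementarity problems and in [7] for semidefinite programs.

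We keep the iteration of [15] and treat the general problem (1), for every $\tau$. Our results use two conditions on the first-order data at $\zeta^*$, called Conditions C and D. The first implies the second.

- Condition D implies that all matrices in $\partial_B\Phi_\tau(\zeta^*)$ are nonsingular (Theorem 4.1). This answers the question of [15] (Corollary 4.1).
- Suppose that the Jacobians at $\zeta^*$ form a Cartesian $P_0$ pair, as they do for standard monotone problems. Then no weaker condition on the first-order data gives this conclusion (Theorem 4.1). In this class Condition C is equivalent to strong regularity, and Condition D is strictly weaker (Theorem 4.2, Example 4.1).
- For arbitrary data, Condition C is equivalent to nonsingularity of the blockwise generalized Jacobians under all rescalings by cone automorphisms (Theorem 4.2).
- If an accumulation point of the method is a solution satisfying Condition D, convergence is superlinear. For the standard problem with the uniform Cartesian $P$-property this happens from every starting point, and "Condition A" of [15] is not needed (Theorem 6.1).

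Condition D records the direction from which $\zeta^*$ is approached. This idea comes from the directional calculus of Gfrerer [9], which Ye and Zhou [19] applied to error bounds for SOCCPs.

Throughout, $\nabla F=(F')^T$, $\partial_B$ is the B-subdifferential, and $\partial$ is its convex hull, Clarke's Jacobian. The subscript $i$ denotes the $i$th block of a vector or block row of a matrix. Results of [15] are numbered as in its version of October 28, 2007.

## 2 Preliminaries

The Jordan product is $g\circ f=(\langle g,f\rangle,\ g_0\bar f+f_0\bar g)=L_gf$. Its identity is $e=(1,0)$, and $\det g=g_0^2-\|\bar g\|^2$. A unit vector $\omega\in\mathbb R^{l-1}$ defines a *frame* $c_1=\frac12(1,\omega)$, $c_2=\frac12(1,-\omega)$. We write
$$g=[g_1,g_2,g_\perp]\quad\text{for}\quad g=g_1c_1+g_2c_2+(0,g_\perp),\quad g_\perp\perp\omega,$$
and call $g$ *diagonal* if $g_\perp=0$. Every vector is diagonal in some frame. In these coordinates,
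$$g\circ f=\big[g_1f_1+g_\perp^Tf_\perp,\ \ g_2f_2+g_\perp^Tf_\perp,\ \ \tfrac12(g_1+g_2)f_\perp+\tfrac12(f_1+f_2)g_\perp\big], \tag{2}$$
$\langle g,f\rangle=\frac12(g_1f_1+g_2f_2)+g_\perp^Tf_\perp$, and $\det g=g_1g_2-\|g_\perp\|^2$.

The orthonormal coordinates $(g_1,g_2)/\sqrt2$ split a block $\mathcal K^2$ into two scalar blocks, on which $\phi_\tau$ acts separately. This does not affect $\Psi_\tau$ or the Newton steps. We therefore assume that every block has dimension $l=1$ or $l\ge3$.

Put $\theta=(\tau-2)/2\in(-1,1)$ and $\kappa=1-\theta$. For $x,y\in\mathbb R^l$ let
$$z=(x^2+y^2+2\theta\,x\circ y)^{1/2},\quad r=z-x-y=\phi_\tau(x,y),\quad a=z-y-\theta x,\quad b=z-x-\theta y .$$
Let $\Omega=\{(x,y):z\in\operatorname{int}\mathcal K^l\}$ and $\mathcal Z=\{(x,y)\in\mathcal K^l\times\mathcal K^l:\langle x,y\rangle=0\}$.

**Lemma 2.1** [15, Lemma 2.2, Propositions 3.1 and 3.3].

**(a)** *$\phi_\tau$ is symmetric, positively homogeneous and Lipschitz, with zero set $\mathcal Z$.*

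**(b)** *$\phi_\tau$ is differentiable exactly on $\Omega$, where it is $C^1$ and*
$$\phi_\tau'(x,y)(u,v)=-L_z^{-1}(b\circ u+a\circ v). \tag{3}$$
*If $0\ne(x,y)\notin\Omega$, then $l\ge3$ and $x,y\in\mathbb Rc_1$ for some frame.*

**(c)** *$\Phi_\tau$ is semismooth, and strongly semismooth if $F',G'$ are locally Lipschitz. The function $\Psi_\tau$ is $C^1$, and $\nabla\Psi_\tau(\zeta)=W^T\Phi_\tau(\zeta)$ for all $W\in\partial\Phi_\tau(\zeta)$.*

We use three further known facts. First, by [8, Proposition 3.4],
$$z\in\mathcal K^l,\quad z^2-p^2-q^2\in\mathcal K^l\quad\Longrightarrow\quad L_z^2\succeq L_p^2+L_q^2,\quad z-p\in\mathcal K^l. \tag{4}$$
Second, by Clarke's chain rule [4, Corollary to Theorem 2.6.6], for each $W\in\partial\Phi_\tau(\zeta)$ and each $d$ there are $V_i$ with
$$(Wd)_i=V_i\big(F_i'(\zeta)d,G_i'(\zeta)d\big),\qquad V_i\in\partial\phi_\tau(F_i(\zeta),G_i(\zeta)). \tag{5}$$
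Third, semismoothness [17] gives, at a solution $\zeta^*$ and uniformly in $W\in\partial\Phi_\tau(\zeta)$,
$$\Phi_\tau(\zeta)-W(\zeta-\zeta^*)=o(\|\zeta-\zeta^*\|). \tag{6}$$
The remainder is $O(\|\zeta-\zeta^*\|^2)$ in the strongly semismooth case.

Following [2, 15], a matrix $S$ has the *Cartesian $P$-property* if every $v\neq0$ has a block with $\langle v_i,(Sv)_i\rangle>0$. It has the *Cartesian $P_0$-property* if every $v\ne0$ has a block with $v_i\ne0$ and $\langle v_i,(Sv)_i\rangle\ge0$.

**Definition 2.1.** Matrices $A,B\in\mathbb R^{n\times n}$ form a *Cartesian $P_0$ pair* if every $d\ne0$ has an index $i$ with $(A_id,B_id)\ne0$ and $\langle A_id,B_id\rangle\ge0$.

This holds whenever $\ker A\cap\ker B=\{0\}$ and $\langle Ad,Bd\rangle\ge0$ for all $d$. These three properties survive the splitting of two-dimensional blocks. The next lemma shows that Definition 2.1 also covers the hypothesis on $\nabla G^{-1}\nabla F$ in [15, Proposition 5.1].

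**Lemma 2.2.** *If $S$ has the Cartesian $P$-property, so does $S^T$. If $S$ has the Cartesian $P_0$-property and $B$ is invertible, then $(S^TB,B)$ is a Cartesian $P_0$ pair.*

**Proof.** Suppose that the first conclusion fails. Then there are $v\ne0$ and $u=S^Tv$ with $\|u_i+v_i\|\le\|u_i-v_i\|$ for all $i$. Hence $u+v=\Delta(u-v)$ for a block diagonal $\Delta$ with $\|\Delta_i\|\le1$. If the second conclusion fails, the same holds with $\|\Delta_i\|<1$.

The matrix $(I-\Delta)S^T+I+\Delta$ is singular, so its transpose has a null vector $g\ne0$. Put $p=(I-\Delta^T)g$. Then $Sp=-(I+\Delta^T)g$, so $p\ne0$, and $\langle p_i,(Sp)_i\rangle=\|\Delta_i^Tg_i\|^2-\|g_i\|^2$. This contradicts the hypothesis in each case. $\square$

**Definition 2.2.** A solution $\zeta^*$ is *strongly regular* if, for all small $p,q\in\mathbb R^n$, the SOCCP with data $(F+p,G+q)$ has exactly one solution in a fixed neighborhood of $\zeta^*$, and this solution is Lipschitz in $(p,q)$.

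For the standard problem this is equivalent to Robinson's notion [18]. By a recent theorem of Ma and Sun [13], it is then also equivalent to the Aubin property.

## 3 Properties of the function $\phi_\tau$

This section describes the null spaces of the generalized Jacobians of $\phi_\tau$.

**Lemma 3.1.** *We have $a=r+\kappa x\in\mathcal K^l$, $b=r+\kappa y\in\mathcal K^l$, and*
$$a\circ b=\tfrac{\tau}{4}\,r^2. \tag{7}$$
*Moreover, $b=0$ if and only if $x\in\mathcal K^l$ and $y=0$, and symmetrically for $a$. As $(x,y)$ ranges over $\Omega$, the pair $(a,b)$ ranges over all pairs with $a,b,a\circ b\in\mathcal K^l$ and $a+b\in\operatorname{int}\mathcal K^l$.*

**Proof.** The identity $z^2=(x+\theta y)^2+(1-\theta^2)y^2$ and (4) give $b\in\mathcal K^l$ and the criterion for $b=0$. The case of $a$ is symmetric. The equation $(r+x+y)^2=(x+y)^2-2\kappa\,x\circ y$ is equivalent to (7).

Since $z^2=\frac\tau4(x+y)^2+(1-\frac\tau4)(x-y)^2$, (4) gives $z-\frac{\sqrt\tau}2(x+y)\in\mathcal K^l$. Thus $a+b=2z-\frac\tau2(x+y)$ lies in $(2-\sqrt\tau)z+\mathcal K^l$, and is interior on $\Omega$.

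Conversely, given $(a,b)$, put $r=-(4a\circ b/\tau)^{1/2}$, $x=(a-r)/\kappa$ and $y=(b-r)/\kappa$. Then $r+x+y=(a+b-\frac\tau2r)/\kappa$ is interior, and it equals $z$ by (7). $\square$

The next estimate is of the kind used for the FB function in [1, 14].

**Lemma 3.2.** *Let $V\in\partial\phi_\tau(x,y)$.*

**(a)** *$\langle u,v\rangle\le0$ on $\ker V$. The matrix $V$ has rank $l$, and $\ker V=\{(u,v):u+v=\Delta(u-v)\}$ for some $\Delta$ with $\|\Delta\|\le1$.*

**(b)** *Let $V$ be a convex combination, with positive weights, of matrices $V^j\in\partial\phi_\tau(x,y)$. If $(u,v)\in\ker V$ and $\langle u,v\rangle=0$, then $(u,v)\in\ker V^j$ for every $j$.*

**Proof.** Put $p=x+\theta y$ and $q=\sqrt{1-\theta^2}\,y$. On $\Omega$,
$$\phi_\tau'(x,y)(u,v)+u+v=L_z^{-1}\big(L_p(u+\theta v)+L_q\sqrt{1-\theta^2}\,v\big).$$
By (4), $\|L_z^{-1}[L_p\ L_q]\|\le1$. Passing to limits and convex combinations, we get
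$$\|V(u,v)+u+v\|^2\le\|u+v\|^2-2\kappa\langle u,v\rangle .$$
Hence $\|u+v\|\le\|u-v\|$ on $\ker V$. So $(u,v)\mapsto u-v$ is injective on $\ker V$, whose dimension is at least $l$. This proves (a).

In (b), the vectors $V^j(u,v)+u+v$ lie in the ball of radius $\|u+v\|$ about the origin. Their convex combination $u+v$ is an extreme point of that ball, so they all equal $u+v$. $\square$

On $\mathbb R^2$ we use the inner product $(s,t)\diamond(s',t')=ss'+tt'+\theta(st'+ts')$. Its norm satisfies $N(s,t)^2=(s+t)^2-2\kappa st$. We apply the same formulas to pairs of vectors, with dot products where both factors are vectors. By the Cauchy-Schwarz inequality, if $N(\nu)\le1$ and $s+t=\nu\diamond(s,t)$, then
$$st\le0,\qquad t=0\ne s\ \Rightarrow\ \nu=(1,0),\qquad s=0\ne t\ \Rightarrow\ \nu=(0,1). \tag{8}$$

**Lemma 3.3.** *Let $l\ge3$ and $(x,y)=(x_1c_1,y_1c_1)\ne0$. Put $\nu=(x_1,y_1)/N(x_1,y_1)$, and complete it to a $\diamond$-orthonormal basis $\nu,\nu'$. Let $(x^k,y^k)\in\Omega$ tend to $(x,y)$, with $\phi_\tau'(x^k,y^k)\to V$. Express $x^k,y^k$ in the frame that diagonalizes $z^k$ and tends to $(c_1,c_2)$. Along a subsequence,*
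$$(x_2^k,y_2^k)/z_2^k\to\hat\nu,\qquad (x_\perp^k,y_\perp^k)/z_2^k\to(\nu_1'\pi,\nu_2'\pi),\qquad N(\hat\nu)^2+\|\pi\|^2=1 .$$
*With $\chi=\nu'\diamond(u_\perp,v_\perp)$, we have*
$$V(u,v)+u+v=\big[\nu\diamond(u_1,v_1),\ \ \hat\nu\diamond(u_2,v_2)+\pi^T\chi,\ \ \nu\diamond(u_\perp,v_\perp)\big]. \tag{9}$$

**Proof.** We drop the index $k$. By (2), in a frame that diagonalizes $z$,
$$z_j^2=N(x_j,y_j)^2+N(x_\perp,y_\perp)^2\quad(j=1,2),\qquad (x_1+x_2,y_1+y_2)\diamond(x_\perp,y_\perp)=0 .$$
The equation for $j=2$ shows that the quotients are bounded and gives their normalization. The last equation shows that the second limit is $\diamond$-orthogonal to $\nu$.

By (2) and (3), the $j$th component of $\phi_\tau'(x,y)(u,v)+u+v$ is
$$\big((x_j,y_j)\diamond(u_j,v_j)+(x_\perp,y_\perp)\diamond(u_\perp,v_\perp)\big)/z_j,$$
and its $\perp$ component is
$$\big((x_1+x_2,y_1+y_2)\diamond(u_\perp,v_\perp)+(u_1+u_2,v_1+v_2)\diamond(x_\perp,y_\perp)\big)/(z_1+z_2).$$
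Taking limits gives (9). $\square$

If $x_1>0=y_1$, then $\nu=(1,0)$. The first and last components of $V(u,v)$ are then $-\kappa v_1$ and $-\kappa v_\perp$, and $\chi=0$ when $v_\perp=0$. So in this case
$$\ker V=\{(u,v):\ v_1=0,\ v_\perp=0,\ u_2+v_2=\hat\nu\diamond(u_2,v_2)\}. \tag{10}$$

The following relation describes where an orthogonal pair can be a null vector.

**Definition 3.1.** For scalars, $(u,v)\lhd(\xi,\eta)$ means that
$$u\ne0\ \Rightarrow\ v=\eta=0,\ \xi\ge0,\qquad\text{and}\qquad v\ne0\ \Rightarrow\ u=\xi=0,\ \eta\ge0 .$$
For $l\ge3$, it means that $(u,v)=0$, or that $\xi,\eta$ are diagonal in some frame in which

1. $(u_j,v_j)\lhd(\xi_j,\eta_j)$ for $j=1,2$;
2. $u_\perp\ne0$ implies $v\in\mathbb Rc_2$, $\xi\in\mathcal K^l$ and $\eta=0$;
3. $v_\perp\ne0$ implies $u\in\mathbb Rc_2$, $\xi=0$ and $\eta\in\mathcal K^l$.

**Lemma 3.4.** *If $V\in\partial\phi_\tau(x,y)$, $(u,v)\in\ker V$ and $\langle u,v\rangle=0$, then $(u,v)\lhd(x,y)$.*

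**Proof.** We may assume $(u,v)\ne0$ and, by Lemma 3.2(b), $V\in\partial_B\phi_\tau(x,y)$.

*Case (1): $(x,y)\in\Omega$.* Here $b\circ u+a\circ v=0$. If $b=0$, then $y=0$ and $x,a$ are interior, so $v=0$ and the claim holds. The case $a=0$ is symmetric. For $l=1$ one of these two cases must occur.

Otherwise write $a=\alpha(1,p+q)$ and $b=\beta(1,p-q)$ with $\alpha,\beta>0$. Since $a\circ b=\alpha\beta(1+\|p\|^2-\|q\|^2,2p)$, Lemma 3.1 gives $\|q\|\le1-\|p\|$ and $\|p\|<1$. Put $S=\alpha v+\beta u$ and $T=\alpha v-\beta u$. Then $\|S\|=\|T\|\ne0$ and $(1,p)\circ S=-(0,q)\circ T$. Therefore
$$(1-\|p\|)\|S\|\le\|(1,p)\circ S\|=\|(0,q)\circ T\|\le\|q\|\,\|T\|\le(1-\|p\|)\|S\|,$$
and equality holds throughout. In particular, $\|q\|=1-\|p\|>0$.

Use the frame with $\omega=q/\|q\|$. Equality in the second inequality makes $T$ diagonal. Equality in the first gives $(1,p)\circ S=(1-\|p\|)S$, so $S$ is diagonal too. If $p\ne0$, this eigenvector is a multiple of $(1,-p/\|p\|)$, so $p$ is parallel to $\omega$.

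Thus $u,v,a,b$ are diagonal, and $a$ or $b$ lies on the boundary of $\mathcal K^l$. By (7), $r^2$ is a multiple of one $c_j$, and hence so is $r$. It follows that $x$ and $y$ are diagonal. The null space equation splits into two scalar equations, with $u_jv_j\le0$ and $u_1v_1+u_2v_2=0$. The scalar case completes the argument.

*Case (2): $0\ne(x,y)\notin\Omega$.* The right side of (9) equals $u+v$. Its first component gives $u_1v_1\le0$ by (8). Its last component gives $N(u_\perp,v_\perp)^2=\|u_\perp+v_\perp\|^2+\|\chi\|^2$, that is, $2\kappa u_\perp^Tv_\perp=-\|\chi\|^2$. Its second component gives $(u_2+v_2)^2\le N(u_2,v_2)^2+\|\chi\|^2$, that is, $2\kappa u_2v_2\le\|\chi\|^2$. Hence
$$0=2\kappa\langle u,v\rangle\le\kappa u_1v_1-\tfrac12\|\chi\|^2 .$$
So $\chi=0$ and $u_1v_1=u_\perp^Tv_\perp=u_2v_2=0$. Property 1 follows from (8) for $j=1$, and from $x_2=y_2=0$ for $j=2$.

Since $\chi=0$, we have $(u_\perp,v_\perp)=(\nu_1g,\nu_2g)$ with $g=u_\perp+v_\perp$. If $g\ne0$, then $\nu_1+\nu_2=1$ and $\nu_1\nu_2=0$. So $\nu$ is $(1,0)$ or $(0,1)$, and (10) or its mirror image gives properties 2 and 3.

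*Case (3): $(x,y)=0$.* By homogeneity, $V\in\partial_B\phi_\tau(x',y')$ for some unit vector $(x',y')$. So $(u,v)\lhd(x',y')$, which implies $(u,v)\lhd(0,0)$. $\square$

Every pair in $\mathcal Z$ is of one of the three types below.

**Definition 3.2.** For $(x^*,y^*)\in\mathcal Z$ and a direction $(\xi,\eta)$, the cone $\mathcal C(\xi,\eta)$ consists of the following pairs $(u,v)$.

- *Strict type*, $x^*+y^*\in\operatorname{int}\mathcal K^l$: those with $y^*\circ u+x^*\circ v=0$.
- *Vertex type*, $x^*=y^*=0$: those with $\langle u,v\rangle<0$ or $(u,v)\lhd(\xi,\eta)$.
- *Boundary type*, $l\ge3$, $x^*=\lambda c_1$ with $\lambda>0$, and $y^*=0$: those with $v\in\mathbb Rc_2$ that satisfy one of
  - $u_2v_2<0$;
  - $u_2=v_2=0$;
  - $\eta_\perp=0$ and $(u_2,v_2)\lhd(\xi_2,\eta_2)$.

The boundary type $x^*=0$, $y^*=\lambda c_1$ is obtained by exchanging the two members of every pair, and we do not treat it separately. For the vertex and boundary types, a pair in $\mathcal C(\xi,\eta)$ is *loose* if $\langle u,v\rangle<0$.

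These cones do not depend on $\tau$, and $\mathcal C(\xi,\eta)\subseteq\mathcal C(0,0)$. The definitions give
$$\mathcal C(0,0)=\begin{cases}\{v\in\mathbb Rc_2,\ \langle u,v\rangle\le0\},&\text{boundary type},\\ \{uv\le0\},&\text{vertex type},\ l=1,\\ \{\langle u,v\rangle<0\}\cup\{\langle u,v\rangle=0=\det u\,\det v\},&\text{vertex type},\ l\ge3.\end{cases} \tag{11}$$

**Proposition 3.1.** *Let $(x^k,y^k)=(x^*,y^*)+t_k(\xi,\eta)+o(t_k)$ with $t_k\downarrow0$. If $V^k\in\partial\phi_\tau(x^k,y^k)$ and $V^k\to V$, then $\ker V\subseteq\mathcal C(\xi,\eta)$. In particular, $\ker V\subseteq\mathcal C(0,0)$ for all $V\in\partial\phi_\tau(x^*,y^*)$.*

**Proof.** A strict pair lies in $\Omega$ and has $(a,b)=\kappa(x^*,y^*)$, so (3) applies. For the vertex type, homogeneity and the closedness of $\partial\phi_\tau$ give $V\in\partial\phi_\tau(\xi,\eta)$. Then Lemmas 3.2 and 3.4 apply.

Consider the boundary type. By Carathéodory's theorem, $V$ is a convex combination of limits of Jacobians along sequences in $\Omega$ with the same expansion. For each such limit, the first and last components of the image of $(u,v)$ are $-\kappa v_1$ and $-\kappa v_\perp$. So $(u,v)\in\ker V$ implies $v\in\mathbb Rc_2$, and $u_2v_2\le0$ by Lemma 3.2(a).

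Suppose $u_2v_2=0$ and $(u_2,v_2)\ne0$. By Lemma 3.2(b), we may replace $V$ by one of these limits. By (10) and (8), $\hat\nu=(1,0)$ if $u_2\ne0$, and $\hat\nu=(0,1)$ if $v_2\ne0$. In both cases $\pi=0$.

Since $z$ is Lipschitz, we may assume $z_2^k/t_k\to\varrho\ge0$, and the frame of $z^k$ has $\omega^k=\omega+O(t_k)$. Hence $\langle c_1,c_2^k\rangle=\frac18\|\omega-\omega^k\|^2=O(t_k^2)$. It follows that $(x_2^k,y_2^k,y_\perp^k)/t_k\to(\xi_2,\eta_2,\eta_\perp)$. Thus $(\xi_2,\eta_2)=\varrho\hat\nu$ and $\eta_\perp=0$, as required. $\square$

The next result is a converse for pairs that are not loose.

**Proposition 3.2.** *Let $(u,v)\in\mathcal C(\xi,\eta)$. There is a $C^\infty$ curve $X(t)=(x^*,y^*)+t(\xi,\eta)+O(t^2)$, independent of $\tau$, with the following properties.*

**(a)** *For small $t>0$, $X(t)\in\Omega$. If $(\xi,\eta)=0$, then $X(t)$ is a strict pair in $\mathcal Z$.*

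**(b)** *If $(u,v)$ is not loose, every cluster point of $\phi_\tau'(X(t))$ as $t\downarrow0$ annihilates $(u,v)$.*

**Proof.** For the strict type, take the straight line.

For the other types, first consider $X(t)=(x^*+t\xi+t^2e,\ y^*+t\eta)$. The determinant of its first member is a nonzero polynomial in $t$, so (a) holds. This curve works if $(u,v)$ is loose or zero. By (10), it also works for the boundary type when $u_2=v_2=0$.

In the remaining boundary case, $\eta_\perp=0$ and $0\ne(u_2,v_2)\lhd(\xi_2,\eta_2)$. Let $c_1(t),c_2(t)$ be the frame of the unit vector along $\omega+2t\xi_\perp/\lambda$. Let $\epsilon=(1,0)$ if $u_2\ne0$, and $\epsilon=(0,1)$ otherwise. Take
$$X(t)=\big((\lambda+t\xi_1)c_1(t)+(t\xi_2+t^2\epsilon_1)c_2(t),\ \ t\eta_1c_1(t)+(t\eta_2+t^2\epsilon_2)c_2(t)\big).$$
It has the required expansion and satisfies (a). Along it $\hat\nu=\epsilon$, so (10) gives (b).

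In the remaining vertex case, use the frame of Definition 3.1. By symmetry we may assume $v_\perp=0$. Take
$$X(t)=\Big(t\xi+t^2\sum_{j:\,v_j=0}c_j,\ \ t\eta+t^3\sum_{j:\,v_j\ne0}c_j\Big).$$
For $l=1$ there is a single index $j$, with $c_j=1$. Property (a) holds. By Lemma 3.1, $b_j=0$ if $u_j\ne0$, and $a_j=0$ if $v_j\ne0$. This proves (b) when $u_\perp=0$.

If $u_\perp\ne0$, then $X(t)\in\mathcal Z$, $a_1+a_2\ge\kappa t^2$ and $0\le b_1+b_2\le\kappa t^3$. Replacing $v_\perp=0$ by $-(b_1+b_2)u_\perp/(a_1+a_2)=O(t)$ gives a null vector of $\phi_\tau'(X(t))$. The Jacobians are bounded, so (b) follows. $\square$

Loose pairs become null vectors after a rescaling. An *automorphism* of $\mathcal K^l$ is an invertible matrix $Q$ with $Q\mathcal K^l=\mathcal K^l$. The map $(x,y)\mapsto(Qx,Q^{-T}y)$ preserves $\mathcal Z$.

**Lemma 3.5.** *Let $(u,v)\in\mathcal C(0,0)$. There is an automorphism $Q$ such that, for every $\tau$, some $V\in\partial_B\phi_\tau(Qx^*,Q^{-T}y^*)$ annihilates $(Qu,Q^{-T}v)$. One can take $Q=I$ unless $(x^*,y^*)$ is of vertex type and $l\ge3$.*

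The proof is in the appendix.

Finally, we call $(u,v)$ a *chord direction* at $(x^*,y^*)$ if the following holds. For every $\varepsilon>0$ and all sufficiently small $t>0$, there are $X,X'\in\mathcal Z$ within $\varepsilon$ of $(x^*,y^*)$ with $\|X'-X-t(u,v)\|\le\varepsilon t$.

**Lemma 3.6.** **(a)** *If $V$ is a limit of Jacobians at strict pairs tending to $(x^*,y^*)$, every vector in $\ker V$ is a chord direction.*

**(b)** *Every vector in $\mathcal C(0,0)$ is a chord direction, unless $(x^*,y^*)$ is of vertex type and $l\ge3$.*

**Proof.** (a) Near a strict pair, $\mathcal Z$ is a $C^1$ manifold with tangent space $\ker\phi_\tau'$. These spaces converge to $\ker V$ because $V$ has full rank.

(b) The strict type is covered by (a). Write $s^\pm=\max\{\pm s,0\}$. For a scalar vertex, take $X=t(u^-,v^-)$ and $X'=t(u^+,v^+)$. For the boundary type, let $c_j(t)$ be the frame of the unit vector along $\omega+2tu_\perp/\lambda$, and take
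$$X=(\lambda c_1+tu_2^-c_2,\ tv_2^-c_2),\qquad X'=\big((\lambda+tu_1)c_1(t)+tu_2^+c_2(t),\ tv_2^+c_2(t)\big).$$
Both lie in $\mathcal Z$ because $u_2v_2\le0$, and $X'-X=t(u,v)+O(t^2)$. $\square$

## 4 Nonsingularity conditions

Fix a solution $\zeta^*$ of (1), and put $A=F'(\zeta^*)$ and $B=G'(\zeta^*)$. Let $\mathcal C_i$ be the cones of Definition 3.2 for the pair $(x_i^*,y_i^*)=(F_i(\zeta^*),G_i(\zeta^*))$.

**Condition C.** There is no $d\ne0$ with $(A_id,B_id)\in\mathcal C_i(0,0)$ for all $i$.

**Condition D.** There are no $d\ne0$ and $h\ne0$ with $(A_id,B_id)\in\mathcal C_i(A_ih,B_ih)$ for all $i$.

Condition C implies Condition D.

For $V=(V_1,\dots,V_m)$, let $W_V$ be the matrix with $(W_Vd)_i=V_i(A_id,B_id)$. Define the *blockwise generalized Jacobians*
$$\mathcal W_\tau=\{W_V:V_i\in\partial\phi_\tau(x_i^*,y_i^*)\},\qquad \mathcal W^B_\tau=\{W_V:V_i\in\partial_B\phi_\tau(x_i^*,y_i^*)\}.$$

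The key lemma says that, for a Cartesian $P_0$ pair, singularity does not depend on the matrices chosen in the loose blocks.

**Lemma 4.1.** *Let $(A,B)$ be a Cartesian $P_0$ pair, and let $V_i\in\partial\phi_\tau(x_i^*,y_i^*)$. Suppose that $d\ne0$ and that each $(A_id,B_id)$ either lies in $\ker V_i$ or is a loose element of $\mathcal C_i(0,0)$. Then $W_V$ is singular.*

**Proof.** For block diagonal $\Delta$, put $f(\Delta)=\det(A+B-\Delta(A-B))$. Let $\Delta^V$ represent the spaces $\ker V_i$ as in Lemma 3.2(a). We must show that $f(\Delta^V)=0$.

If $\|\Delta_i\|<1$ for all $i$, then $f(\Delta)\ne0$. Indeed, a null vector $d'$ would satisfy, in every block, either $(A_id',B_id')=0$ or $\langle A_id',B_id'\rangle<0$. By connectedness and continuity, $f$ does not change sign on the set where all $\|\Delta_i\|\le1$.

Fix $\Delta_i=\Delta_i^V$ in the blocks that are not loose. In the loose blocks, introduce parameters as follows, with $(u,v)=(A_id,B_id)$.

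- *Vertex block.* All entries of $\Delta_i$ are parameters. The matrix $(u+v)(u-v)^T/\|u-v\|^2$ has norm less than one and maps $u-v$ to $u+v$.
- *Boundary block.* Let $\Pi$ be the orthogonal projector onto $c_2^\perp$, and take $\Delta_i=\Pi+\delta(I-\Pi)$ with parameter $\delta$. Since $u_2v_2<0$, some $\delta\in(-1,1)$ maps $u-v$ to $u+v$. The matrix $\Delta_i^V$ belongs to this family, because Proposition 3.1 gives $\Pi\Delta_i^V=\Pi$, and $\|\Delta_i^V\|\le1$.

At the parameter values just described, $d$ is a null vector, so $f=0$. Nearby parameter values keep all $\|\Delta_i\|\le1$, so this is a local extremum of $f$.

Each parameter enters through a rank-one term. Hence $f$ is affine in each parameter separately, and so it is a harmonic polynomial. By the maximum principle it vanishes identically. In particular, $f(\Delta^V)=0$. $\square$

We can now state the main result.

**Theorem 4.1.** *Let $\zeta^*$ be any solution of (1).*

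**(a)** *Suppose that Condition D holds, and let $\tau\in(0,4)$. There is $C>0$ such that every $W\in\partial_B\Phi_\tau(\zeta^*)$ is nonsingular with $\|W^{-1}\|\le C$. The same holds for every $W\in\partial\Phi_\tau(\zeta)$ with $\zeta\ne\zeta^*$ close to $\zeta^*$.*

**(b)** *Suppose that $(A,B)$ is a Cartesian $P_0$ pair and that Condition D fails. There are $C^\infty$ maps $\tilde F,\tilde G$, with the same values and Jacobians at $\zeta^*$ as $F,G$, such that $\partial_B\tilde\Phi_\tau(\zeta^*)$ contains a singular matrix for every $\tau$.*

**(c)** *Under the assumptions of (b), fix $\tau$. There are $C^1$ maps $\tilde F,\tilde G$ with these values and Jacobians, points $\zeta^k\to\zeta^*$, and solutions $d^k$ of $\tilde\Phi_\tau'(\zeta^k)d^k=-\tilde\Phi_\tau(\zeta^k)$, such that $\|\zeta^k+d^k-\zeta^*\|/\|\zeta^k-\zeta^*\|\to\infty$.*

**Proof.** (a) Suppose that the second assertion fails. Then there are $\zeta^k\to\zeta^*$ with $t_k=\|\zeta^k-\zeta^*\|>0$, matrices $W_k\in\partial\Phi_\tau(\zeta^k)$, and unit vectors $d^k$ with $W_kd^k\to0$. Choose $V_i^k$ by (5). Along a subsequence, $(\zeta^k-\zeta^*)/t_k\to h$, $d^k\to d$ and $V_i^k\to V_i$. Then $(A_id,B_id)\in\ker V_i\subseteq\mathcal C_i(A_ih,B_ih)$ by Proposition 3.1. This contradicts Condition D.

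The bound $\|Wd\|\ge\|d\|/C$ passes to limits. The only element of $\partial_B\Phi_\tau(\zeta^*)$ that might not be such a limit is $\Phi_\tau'(\zeta^*)$, if it exists. By (6), $\Phi_\tau'(\zeta^*)d=\lim_{t\downarrow0}W_td$ with $W_t\in\partial\Phi_\tau(\zeta^*+td)$. So the bound holds for it too.

(b) Let $d,h$ violate Condition D, with $\|h\|=1$. Apply Proposition 3.2 in each block, and collect the curves into $(x(t),y(t))$. With $t=\langle h,\zeta-\zeta^*\rangle$, define
$$\tilde F(\zeta)=x(t)+A(\zeta-\zeta^*-th),\qquad \tilde G(\zeta)=y(t)+B(\zeta-\zeta^*-th).$$
Since $x'(0)=Ah$ and $y'(0)=Bh$, these maps have the required values and Jacobians.

For small $t>0$, $\tilde\Phi_\tau$ is differentiable at $\zeta^*+th$. Along some sequence $t_k\downarrow0$, its Jacobians converge to a matrix $W_V\in\partial_B\tilde\Phi_\tau(\zeta^*)$. By Proposition 3.2(b) and Lemma 4.1, $W_V$ is singular.

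(c) Continue with $\zeta^k=\zeta^*+t_kh$, and assume $t_{k+1}\le t_k/2$. Let $g$ be a unit null vector of $W_V$, and put $W_k=\tilde\Phi_\tau'(\zeta^k)$. Let $U_k\in\mathbb R^{n\times2n}$ be the Jacobian of the blockwise map $\phi_\tau$ at $(x(t_k),y(t_k))$. The $U_k$ converge to a matrix of full row rank, so they have bounded right inverses $U_k^\dagger$. Since $\tilde\Phi_\tau(\zeta^k)=O(t_k)$,
$$E_k:=-U_k^\dagger\big(W_kg+t_k^{-1/2}\tilde\Phi_\tau(\zeta^k)\big)g^T\to0 .$$
Let $\beta$ be a smooth function supported in the unit ball and equal to one near the origin. Add
$$\sum_k\beta\big(4(\zeta-\zeta^k)/t_k\big)\,E_k(\zeta-\zeta^k)$$
to $(\tilde F,\tilde G)$. The supports are disjoint, and the $k$th term has derivative $O(\|E_k\|)$. So the sum is $C^1$, with zero value and derivative at $\zeta^*$.

The values at $\zeta^k$ are unchanged, and the Jacobian of $\tilde\Phi_\tau$ there becomes $W_k+U_kE_k$. Hence $d^k=\sqrt{t_k}\,g$ solves the Newton equation, and the ratio in (c) is at least $t_k^{-1/2}-1$. $\square$

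We turn to Condition C. A *rescaling* of (1) is a problem with data $(QF,Q^{-T}G)$, where $Q$ is block diagonal with automorphisms as blocks. It has the same solutions and the same strongly regular solutions as (1).

**Theorem 4.2.** *At a solution $\zeta^*$, consider the following statements.*

**(a)** *Condition C holds.*

**(b)** *For every $\tau$ and every rescaling, all matrices in $\mathcal W_\tau$ are nonsingular.*

**(c)** *There is a $\tau$ such that, for every rescaling, all matrices in $\mathcal W_\tau^B$ are nonsingular.*

**(d)** *There is a $\tau$ such that all matrices in $\mathcal W_\tau^B$ are nonsingular for the given problem.*

**(e)** *$\zeta^*$ is strongly regular.*

*Statements (a), (b) and (c) are always equivalent, and they imply (d) and (e). All five are equivalent if $(A,B)$ is a Cartesian $P_0$ pair, or if no block with $n_i\ge3$ is of vertex type.*

**Proof.** Condition C is invariant under rescaling. For strict blocks, $\mathcal C_i$ is the tangent space of $\mathcal Z$. For the other blocks, use (11): the line $\mathbb Rc_2$ is the span of $\mathcal K^l\cap(x^*)^\perp$, and automorphisms multiply $\det$ by a positive constant.

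So Proposition 3.1 gives (a)$\Rightarrow$(b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are trivial. Lemma 3.5, applied in each block, gives (c)$\Rightarrow$(a).

Suppose that all matrices in $\mathcal W_\tau$ are nonsingular for one $\tau$. Consider the map
$$(\zeta,p,q)\mapsto\big((\phi_\tau(F_i(\zeta)+p_i,G_i(\zeta)+q_i))_{i=1}^m,\ p,\ q\big).$$
By the chain rule used in (5), its Clarke Jacobian at $(\zeta^*,0,0)$ consists of nonsingular matrices. It therefore has a local Lipschitz inverse [4, Theorem 7.1.1], and (e) follows.

Now assume one of the two additional hypotheses, and let $d\ne0$ violate Condition C. We claim that $\mathcal W_\tau^B$ contains a singular matrix for every $\tau$, and that some $d'\ne0$ makes every $(A_id',B_id')$ a chord direction.

If no block with $n_i\ge3$ is of vertex type, the claim follows from Lemmas 3.5 and 3.6(b), with $d'=d$. In the $P_0$ case, take the curves of Proposition 3.2 with $(\xi,\eta)=0$, and let $V_i$ be cluster points of the Jacobians along them. By Lemma 4.1, $W_V$ has a null vector $d'\ne0$, and Lemma 3.6(a) applies. This proves the claim, so (d) fails.

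To see that (e) fails we argue as in Kummer's criterion [12]. Given $\varepsilon>0$ and small $t>0$, collect the points from the definition of a chord direction into $X$ and $X'$. Then $\zeta^*$ solves the problem perturbed by $X-(F,G)(\zeta^*)$, and $\zeta^*+td'$ solves the problem perturbed by $X'-(F,G)(\zeta^*+td')$.

Both perturbations are small, and they differ by at most $\sqrt m\,\varepsilon t+o(t)$. Strong regularity with Lipschitz constant $L$ would give $\|d'\|\le L\sqrt m\,\varepsilon$ for all small $\varepsilon$. This is impossible. $\square$

The first corollary answers the question of [15]. Put
$$\mathcal I=\{i:x_i^*\in\operatorname{int}\mathcal K^{n_i}\},\qquad \mathcal J=\{i:y_i^*\in\operatorname{int}\mathcal K^{n_i}\},$$
and let $\mathcal B$ contain all other indices. Under strict complementarity these are the index sets of [15].

**Corollary 4.1.** *Let $\nabla G(\zeta^*)$ be invertible, and put $P=\nabla G(\zeta^*)^{-1}\nabla F(\zeta^*)$. Suppose that $P_{\mathcal{JJ}}$ is nonsingular and that $S=P_{\mathcal{BB}}-P_{\mathcal{BJ}}P_{\mathcal{JJ}}^{-1}P_{\mathcal{JB}}$ has the Cartesian $P$-property. Then Condition C holds, and all matrices in $\partial\Phi_\tau(\zeta^*)$ are nonsingular for every $\tau$.*

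**Proof.** Let $u=Ad$ and $v=Bd$ satisfy $(u_i,v_i)\in\mathcal C_i(0,0)$ for all $i$. Then $u=P^Tv$, $v_{\mathcal I}=0$, $u_{\mathcal J}=0$, and $\langle u_i,v_i\rangle\le0$ for $i\in\mathcal B$. These relations also hold for unsplit two-dimensional blocks, so either block structure may be used in the statement.

Eliminating $v_{\mathcal J}$ gives $u_{\mathcal B}=S^Tv_{\mathcal B}$. By Lemma 2.2, $v_{\mathcal B}=0$. Hence $v=0$ and $d=0$. The last assertion follows from (5) and Proposition 3.1. $\square$

For a single cone, Condition D takes a simple form and is necessary for the given problem itself.

**Corollary 4.2.** *Let $m=1$, $n\ge3$ and $F(\zeta^*)=G(\zeta^*)=0$, and let $(A,B)$ be a Cartesian $P_0$ pair. For each $\tau$, the following are equivalent:*

**(a)** *Condition D holds;*

**(b)** *all matrices in $\partial_B\Phi_\tau(\zeta^*)$ are nonsingular;*

**(c)** *$(Ah,Bh)\in\mathcal Z$ only for $h=0$.*

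**Proof.** Theorem 4.1 gives (a)$\Rightarrow$(b). If $(Ah,Bh)\in\mathcal Z$, then $\Phi_\tau(\zeta^*+th)=o(t)$ as $t\downarrow0$. By (6), $Wh=0$ for some $W\in\partial_B\Phi_\tau(\zeta^*)$. So (b)$\Rightarrow$(c).

Let $d,h$ violate Condition D, and put $(u,v)=(Ad,Bd)$. The $P_0$ property gives $0\ne(u,v)\lhd(Ah,Bh)$. If $(u_\perp,v_\perp)\ne0$, or if both pairs $(u_j,v_j)$ are nonzero, Definition 3.1 gives $(Ah,Bh)\in\mathcal Z$. Otherwise $(u,v)$ is a multiple of $(c_j,0)$ or $(0,c_j)$, so one of $\pm(Ad,Bd)$ lies in $\mathcal Z$. In either case (c) fails. $\square$

**Example 4.1.** Take the standard problem on $\mathcal K^n$, $n\ge3$, with $F(0)=0$ and $F'(0)=\frac12ee^T$. For instance, $F$ may be the gradient of $\frac14\zeta_0^2$. Statement (c) of Corollary 4.2 holds, so every $\partial_B\Phi_\tau(0)$ consists of nonsingular matrices.

However, $d=(0,\omega)$ violates Condition C. By Theorem 4.2 the solution is not strongly regular, and $\mathcal W_\tau^B$ contains singular matrices. Thus no argument through this outer estimate, which is the route taken in [15], can reach the conclusion. Moreover, the natural residual $\zeta-[\zeta-F(\zeta)]_+$ equals $F$ near $te$ for small $t>0$. Its B-subdifferential at $0$ therefore contains a matrix of rank one.

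**Example 4.2.** The implication (e)$\Rightarrow$(d) in Theorem 4.2 can fail when both additional hypotheses are dropped. Take the standard problem on $\mathcal K^3$ with $\zeta^*=0$ and
$$F(\zeta)=M_\varepsilon\zeta,\qquad M_\varepsilon=\begin{pmatrix}-\varepsilon&-1&0\\1&1&0\\0&0&1\end{pmatrix}.$$
For $\varepsilon=0$ we have $\langle M_0d,d\rangle=\|\bar d\|^2$ and $\det(M_0e)\det e\ne0$. So Condition C holds by (11).

The set $\mathcal W_2$ is compact, so it remains nonsingular for small $\varepsilon>0$. By the proof of Theorem 4.2, the solution is then strongly regular. But $\langle M_\varepsilon e,e\rangle<0$. By Lemma 3.5, some rescaling, still strongly regular, has a singular matrix in $\mathcal W_\tau^B$ for every $\tau$.

**Remark 4.1.** (i) If the non-strict blocks have total dimension less than $n/2$, some $h\ne0$ has $A_ih=B_ih=0$ in all of them. Conditions C and D then coincide. The gain over strong regularity therefore concerns highly degenerate solutions.

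(ii) Parts (b) and (c) of Theorem 4.1 concern the class of problems with given first-order data. They do not say that every member of this class behaves badly.

## 5 Stationary point condition and bounded level sets

In this section the problem is standard and $F$ has the *uniform Cartesian $P$-property*: for some $\mu>0$ and all $\zeta,\zeta'$,
$$\max_i\ \langle\zeta_i-\zeta_i',F_i(\zeta)-F_i(\zeta')\rangle\ge\mu\|\zeta-\zeta'\|^2. \tag{12}$$
Splitting two-dimensional blocks preserves (12), with $\mu/2$ in place of $\mu$. Proposition 5.2 of [15] obtains bounded level sets from (12) and a further asymptotic assumption, called Condition A. Identity (7) makes that assumption unnecessary.

**Proposition 5.1.** *For the standard SOCCP, (12) implies that $\Psi_\tau$ has bounded level sets and exactly one stationary point. This point is the unique solution, and it satisfies Condition C.*

**Proof.** Given $\zeta$, put $r=\Phi_\tau(\zeta)$ and $\zeta'=-r/\kappa$. Applying Lemma 3.1 in each block gives $\zeta-\zeta'=b/\kappa$, $F(\zeta)=a/\kappa+\zeta'$ and $\langle a_i,b_i\rangle=\frac\tau4\|r_i\|^2$. So (12) yields
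$$\mu\|\zeta-\zeta'\|^2\le\frac{\tau}{4\kappa^2}\|r\|^2+\|\zeta-\zeta'\|\,\|\zeta'-F(\zeta')\| .$$
On a level set, $r$, $\zeta'$ and $F(\zeta')$ are bounded. Hence $\zeta$ is bounded, and $\Psi_\tau$ has a minimizer.

Differentiating (12) gives $\max_i\langle d_i,F_i'(\zeta)d\rangle\ge\mu\|d\|^2$. This implies Condition C at any solution. By (5) and Lemma 3.2(a), it also shows that every $W\in\partial\Phi_\tau(\zeta)$ is nonsingular, at every $\zeta$. Thus $\nabla\Psi_\tau(\zeta)=W^T\Phi_\tau(\zeta)=0$ forces $\Phi_\tau(\zeta)=0$.

Finally, two solutions make the left side of (12) nonpositive, so they coincide. $\square$

## 6 Algorithm and convergence

The following is the method of [6] as used in [15], with stopping tolerance zero.

**Algorithm 6.1.**

**Step 0.** Choose $\tau\in(0,4)$, $\zeta^0\in\mathbb R^n$, $\gamma>0$, $p>2$, $\rho\in(0,1)$ and $\sigma\in(0,\frac12)$. Set $k=0$.

**Step 1.** Stop if $\nabla\Psi_\tau(\zeta^k)=0$.

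**Step 2.** Pick $W_k\in\partial_B\Phi_\tau(\zeta^k)$ and solve $W_kd^k=-\Phi_\tau(\zeta^k)$. If there is no solution, or if $\nabla\Psi_\tau(\zeta^k)^Td^k>-\gamma\|d^k\|^p$, use $d^k=-\nabla\Psi_\tau(\zeta^k)$.

**Step 3.** Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ with
$$\Psi_\tau(\zeta^k+\alpha_kd^k)\le\Psi_\tau(\zeta^k)+\sigma\alpha_k\nabla\Psi_\tau(\zeta^k)^Td^k.$$
Set $\zeta^{k+1}=\zeta^k+\alpha_kd^k$, increase $k$, and return to Step 1.

Every accumulation point of the iterates is a stationary point of $\Psi_\tau$ [15, Theorem 6.1(a)].

**Theorem 6.1.** *Suppose that Algorithm 6.1 generates an infinite sequence $\{\zeta^k\}$.*

**(a)** *Let an accumulation point $\zeta^*$ be a solution satisfying Condition D. Then the whole sequence converges to $\zeta^*$ Q-superlinearly, and eventually only full Newton steps are taken. The rate is Q-quadratic if $F'$ and $G'$ are Lipschitz near $\zeta^*$.*

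**(b)** *If the problem is standard and satisfies (12), these conclusions hold for every $\zeta^0$, with $\zeta^*$ the unique solution.*

**Proof.** (a) We follow the argument of [6]. Let $\zeta\ne\zeta^*$ be close to $\zeta^*$, let $W\in\partial_B\Phi_\tau(\zeta)$, and put $d=-W^{-1}\Phi_\tau(\zeta)$. By Theorem 4.1(a) and (6),
$$\|\zeta+d-\zeta^*\|=o(\|\zeta-\zeta^*\|),\qquad\text{so}\qquad \|\zeta-\zeta^*\|\le2\|d\|\le2C\|\Phi_\tau(\zeta)\| .$$
Since $p>2$ and $d$ is small,
$$\nabla\Psi_\tau(\zeta)^Td=-\|\Phi_\tau(\zeta)\|^2\le-\|d\|^2/C^2\le-\gamma\|d\|^p .$$
Since $\Phi_\tau$ is locally Lipschitz, $\Psi_\tau(\zeta+d)=o(\|\zeta-\zeta^*\|^2)$. This is at most $(1-2\sigma)\Psi_\tau(\zeta)$ near $\zeta^*$.

So in a small ball around $\zeta^*$, the full Newton step is accepted and at least halves the distance to $\zeta^*$. The sequence enters this ball and stays in it. The rates follow from (6).

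(b) By Proposition 5.1 the sequence is bounded, and its only possible accumulation point is the solution, which satisfies Condition C. Now apply (a). $\square$

Part (a) applies under the hypotheses of Corollary 4.1, so it contains Theorem 6.1(c) of [15]. It also applies at every strongly regular solution that meets one of the two additional hypotheses of Theorem 4.2, and at the solution in Example 4.1.

## 7 Conclusions

Strict complementarity can be removed from the nonsingularity and convergence theorems of [15], for every $\tau\in(0,4)$. Condition D is sufficient for an arbitrary SOCCP. For Cartesian $P_0$ pairs, it is the weakest condition on the first-order data that guarantees a nonsingular B-subdifferential or superlinear full Newton steps. Condition C characterizes nonsingularity of the blockwise generalized Jacobians under all rescalings.

We have not obtained a comparably explicit necessary condition for one fixed scaling when the $P_0$ property fails and a block of dimension at least three is of vertex type. The results are theoretical, and no numerical experiments are reported.

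## References

[1] S. Bi, S. Pan and J.-S. Chen (2011), *Nonsingularity conditions for the Fischer-Burmeister system of nonlinear SDPs*, SIAM Journal on Optimization, vol. 21, pp. 1392–1417.

[2] X. Chen and H. Qi (2006), *Cartesian P-property and its applications to the semidefinite linear complementarity problem*, Mathematical Programming, vol. 106, pp. 177–201.

[3] C. B. Chua, H. Lin and P. Yi, *Uniform nonsingularity and complementarity problems over symmetric cones*, manuscript, Nanyang Technological University.

[4] F. H. Clarke (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.

[5] A. N. Daryina, A. F. Izmailov and M. V. Solodov (2005), *A class of active-set Newton methods for mixed complementarity problems*, SIAM Journal on Optimization, vol. 15, pp. 409–429.

[6] T. De Luca, F. Facchinei and C. Kanzow (1996), *A semismooth equation approach to the solution of nonlinear complementarity problems*, Mathematical Programming, vol. 75, pp. 407–439.

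[7] F. Feng, C. Ding and X. Li (2024), *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814.

[8] M. Fukushima, Z.-Q. Luo and P. Tseng (2002), *Smoothing functions for second-order-cone complementarity problems*, SIAM Journal on Optimization, vol. 12, pp. 436–460.

[9] H. Gfrerer (2013), *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued and Variational Analysis, vol. 21, pp. 151–176.

[10] C. Kanzow, I. Ferenczi and M. Fukushima (2009), *On the local convergence of semismooth Newton methods for linear and nonlinear second-order cone programs without strict complementarity*, SIAM Journal on Optimization, vol. 20, pp. 297–320.

[11] C. Kanzow and H. Kleinmichel (1998), *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Computational Optimization and Applications, vol. 11, pp. 227–251.

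[12] B. Kummer (1991), *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization*, Journal of Optimization Theory and Applications, vol. 70, pp. 561–582.

[13] J. Ma and D. Sun (2025), *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

[14] S. Pan, S. Bi and J.-S. Chen (2013), *Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming*, Abstract and Applied Analysis, Article ID 602735.

[15] S. Pan and J.-S. Chen (2010), *A semismooth Newton method for SOCCPs based on a one-parametric class of SOC complementarity functions*, Computational Optimization and Applications, vol. 45, pp. 59–88.

[16] J.-S. Pang, D. Sun and J. Sun (2003), *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Mathematics of Operations Research, vol. 28, pp. 39–63.

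[17] L. Qi and J. Sun (1993), *A nonsmooth version of Newton's method*, Mathematical Programming, vol. 58, pp. 353–367.

[18] S. M. Robinson (1980), *Strongly regular generalized equations*, Mathematics of Operations Research, vol. 5, pp. 43–62.

[19] J. Ye and J. Zhou (2017), *Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems*, arXiv:1706.04723.

## Appendix

**Proof of Lemma 3.5.** Pairs that are not loose are covered by Proposition 3.2.

For a loose pair at a scalar vertex, Lemma 3.1 gives $(\hat x,\hat y)\in\Omega$ with $(a,b)=(|u|,|v|)$. The Jacobian there annihilates $(u,v)$, and it belongs to $\partial_B\phi_\tau(0,0)$ by homogeneity.

For a loose pair of boundary type, choose such scalars $(\hat x,\hat y)$ for $(u_2,v_2)$. Apply (10) along $(\lambda c_1+t\hat xc_2,\ t\hat yc_2)$, for which $\hat\nu=(\hat x,\hat y)/N(\hat x,\hat y)$.

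It remains to treat a vertex with $l\ge3$ and $\langle u,v\rangle<0$. By Lemma 3.1 with $a=e$, and by homogeneity, each subspace $\{(f,-b\circ f):f\in\mathbb R^l\}$ with $b\in\mathcal K^l$ is the null space of a matrix in $\partial_B\phi_\tau(0,0)$, for every $\tau$. We move $(u,v)$ into such a subspace.

By the symmetry of $\phi_\tau$, we may assume $\det u\ge\det v$. Hence $\det v\le0$ if $\det u=0$, and $\det v<0$ if $\det u<0$. We may also multiply $u$ and $v$ by separate positive numbers, since positive multiples of $I$ are automorphisms and null spaces are subspaces. So, with $g=-v$, we assume
$$\langle u,g\rangle=1,\qquad \delta:=\det u\in\{1,0,-1\}.$$

Let $J=\operatorname{diag}(1,-I)$. For the form $\langle\cdot,J\cdot\rangle$, the pair $(u,Jg)$ has Gram matrix $\begin{pmatrix}\delta&1\\1&\det g\end{pmatrix}$. It is linearly dependent exactly when $\delta\ne0$ and $Jg=\delta u$.

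Suppose that $(u',Jg')$ has the same Gram matrix, and is dependent exactly when $(u,Jg)$ is. By Witt's extension theorem, there is $\Lambda$ with $\Lambda^TJ\Lambda=J$, $\Lambda u=u'$ and $\Lambda Jg=Jg'$. The last equation means $\Lambda^{-T}g=g'$, and one of $\pm\Lambda$ is an automorphism. So it suffices to find such a pair with $g'=b\circ u'$ and $b\in\mathcal K^l$. We work in any frame, in which $J[f_1,f_2,f_\perp]=[f_2,f_1,-f_\perp]$.

*Case (1): $\delta=0$.* Choose $s\perp\omega$ with $\|s\|^2=-\det g$. Take
$$u'=[2,0,0],\qquad g'=[1,0,s],\qquad b=[\tfrac12,\,2\|s\|^2,\,s].$$
Then $b\in\mathcal K^l$ and $g'=b\circ u'$, and $u',Jg'$ are independent with the required Gram matrix.

*Case (2): $\delta=\pm1$.* For $t>1$, $\alpha\in(0,2)$ and $s\perp\omega$, take
$$u'=[t,\ \delta/t,\ 0],\qquad g'=[\alpha/t,\ (2-\alpha)\delta t,\ s],\qquad b=\Big[\frac{\alpha}{t^2},\ (2-\alpha)t^2,\ \frac{2s}{t+\delta/t}\Big].$$
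Then $g'=b\circ u'$, $\det u'=\delta$, $\langle u',g'\rangle=1$ and $\det g'=\delta\alpha(2-\alpha)-\|s\|^2$. For fixed $\alpha$ and $s$, we have $b\in\mathcal K^l$ when $t$ is large.

If $(u,Jg)$ is dependent, choose $\alpha=1$ and $s=0$. If it is independent and $\delta=1$, the reverse Cauchy-Schwarz inequality gives $\det g<1$, and we choose $\alpha=1$ and $\|s\|^2=1-\det g$. If it is independent and $\delta=-1$, then $\det g<0$, and we choose $\alpha$ so small that $\|s\|^2=-\det g-\alpha(2-\alpha)$ is positive. In the last two cases $s\ne0$, so $u'$ and $Jg'$ are independent. $\square$
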